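# Loss selection for linear regression with Gaussian features and unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper presents a model selection method that chooses the entire training loss of a linear regression model. For $\ell$ samples and $n$ features it uses $O(\ell n^2)$ operations, the order of one least squares fit. The analysis assumes centered Gaussian features with unknown covariance, noise independent of the features, and $n$ at least polylogarithmic in $\ell$. The norm of the noise may exceed the target error by a factor of up to $\exp(\kappa n/\log^2\ell)$. We first bound the error by a smoothed Fisher information, with a polylogarithmic charge for each hyperparameter. We then show that, for every noise vector, the method comes within a factor $1+\eta$ of every unregularized convex loss that does not interpolate the data, when that loss is trained with $1+4\eta$ times as many features. Finally, for centered log-concave noise and $\ell/n$ bounded below by a constant greater than one, the method attains the asymptotic minimax error of estimators that know the noise law, including the constant. The law may change with $n$, and $\ell/n$ may diverge.

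**Keywords** Model selection · Support vector regression · Adaptive estimation · Score matching · Message passing

## 1 Introduction

The accuracy of a support vector regression (SVR) model depends on how well its loss suits the noise in the data. The noise is rarely known, so the loss is given hyperparameters and these are tuned on validation data. Richer losses can suit more kinds of noise, but they are harder to tune.

Moore et al. (2011) sought tuning methods that scale in both the sample size and the number of hyperparameters. They distinguished **implicit** methods, which retrain for each hyperparameter value, from **explicit** methods, which move the weights and hyperparameters together. Their multiSVR model gives each group of samples its own tradeoff and tube width. They closed by asking which many-hyperparameter models predict better, whether hyperparameters need regularization, and which training and validation losses should be combined. Behind these questions lies a basic one: how accurate can a model become when its whole loss is selected, and at what computational cost?

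For a fixed number of features, the answer is classical. Under regularity conditions, the noise density can be estimated well enough to achieve full efficiency (Bickel 1982). Feng et al. (2024) learn the best convex loss in this setting by score matching.

The answer changes when $n$ is proportional to $\ell$. The relevant quantity becomes the Fisher information of the noise smoothed by the estimation error itself (Bean et al. 2013; Donoho and Montanari 2016). Bean et al. find the best convex loss for a known log-concave density, and Barbier et al. (2019) compute the Bayes risk for a known noise law. Celentano and Montanari (2022) compare convex penalties with message passing. Data-driven tuning has been analyzed for parametric models (Kamilov et al. 2014) and for the scale of a robust loss (Bellec and Koriyama 2023). These analyses keep $\ell/n$ bounded.

Finite-sample theory allows the noise to vary with the problem size. Gupta et al. (2023) attain a smoothed Fisher information rate for a symmetric location problem. Compton and Schramm (2026) study regression with unknown noise. When $m$ unidentified samples have bounded variance and $m\gg n^{3/4}\ell^{1/4}$, their polynomial-time estimator has error $\tilde O((\ell n^3/m^4)^{1/6})$. They also study how closely a generic estimator can approach one that knows the noise law.

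This paper gives one explicit algorithm whose guarantees are sharp in the constant and uniform over the noise. They hold for Gaussian features, under the restrictions on dimension and noise magnitude stated in the abstract.

- Theorem 1 bounds the error without assuming any shape or symmetry of the noise. Each step in the derivative of the loss costs no more than $O(\log^3\ell)$ extra features.
- Theorem 2 shows that the algorithm matches any unregularized, non-interpolating convex loss trained with slightly more features. Up to order $n/\log^4\ell$ groups may have separate losses, as in multiSVR.
- Theorem 3 shows that, for centered log-concave noise, no estimator is asymptotically more accurate in the worst case over the weights, even if it knows the noise law. Irregular laws such as the uniform are included.

Several ingredients come from earlier work. The use of a denoiser on corrected residuals is the idea of approximate message passing (Bayati and Montanari 2011; Donoho et al. 2013; Rangan et al. 2019). Our Gaussian representation is related to that of Li and Wei (2024), who follow soft-thresholding and Huber iterations for nearly linearly many steps. The hyperparameter step combines denoising score matching (Vincent 2011) with penalized dyadic partitions (Donoho 1997). The new device is to compute the residual correction from observable angles and to let a small validation set fix the step lengths. Errors then do not accumulate, even when the loss is nonconvex, nonsmooth, and reselected from the same data at every iteration.

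Section 2 fixes notation and Sect. 3 states the problem. Section 4 gives the algorithm and its guarantee, Sect. 5 treats optimality, and Sect. 6 concludes. The longer proofs are in Appendices A and B.

## 2 Notation and definitions

A prime denotes a transpose or, for a scalar function, a derivative. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $X^+$ is the pseudoinverse. The letter $Z$ denotes an independent standard normal variable or vector. We write $L=\log\ell$.

We often use the fact that a $k\times m$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt m+t$, except with probability $\exp(-t^2/2)$. For $k\ge m$, its least singular value is at least $\sqrt k-\sqrt m-t$, with the same exceptional probability. The positive constants $C$ and $c$ may change from line to line.

## 3 Loss selection problem

### 3.1 Multi-group regression

The data are
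$$y_j=x_j'w^\star+e_j,\qquad j=1,\dots,\ell. \tag{1}$$
The $x_j$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^n$, with $\Sigma$ positive definite and unknown. The $e_j$ are independent of each other and of the features, and their laws are arbitrary. In particular $e$ may be any fixed vector, so dependent noise is covered by conditioning. The *error* of $w$ is $\|\Sigma^{1/2}(w-w^\star)\|$, its root mean squared error in predicting $x'w^\star$ at a new point.

The samples are divided into $G\ge1$ known groups, and $g(j)$ is the group of sample $j$. A *convex loss* consists of convex functions $\mathcal L_g:\mathbb R\to\mathbb R$. Its training problem is
$$\min_w\ \sum_j\mathcal L_{g(j)}(y_j-x_j'w). \tag{2}$$
MultiSVR uses $\mathcal L_g(r)=C_g(|r|-\epsilon_g)_+^2$. We leave $w^\star$ unrestricted and omit the term $\|w\|^2$.

### 3.2 Gain of a loss

We describe a loss, convex or not, by its derivative.

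**Definition 1** A *score* is a family $\psi=(\psi_g)$ of real functions. At scale $s>0$, put
$$U=\sum_j\mathbb E\,Z\psi_{g(j)}(e_j/s+Z),\qquad Q=\sum_j\mathbb E\,\psi_{g(j)}(e_j/s+Z)^2.$$
When $Q<\infty$, the *gain* of $\psi$ is $\mathcal G_s(\psi)=2U-Q$. A score has *$K$ steps* if, counting over all groups, it is constant on each of $K$ disjoint intervals and zero elsewhere.

The gain is the reduction in squared error when $\psi$ is used to predict the perturbations $Z$. It is at most $\ell$. For identically distributed noise, the best score is the conditional mean of $Z$. Its gain is $\ell J(s)$, where
$$J(s)=s^2\int (f_s')^2/f_s \tag{3}$$
and $f_s$ is the density of $e_1+sZ$.

Fix a tolerance $\eta\in(0,1]$, and let $A=A(\eta)$ be the constant of Theorem 1.

**Definition 2** The scale $s$ is *informative* if, for some $K$, a score $\psi$ with $K$ steps satisfies
$$\mathcal G_s(\psi)\ge(1+\eta)n+AKL^3. \tag{4}$$

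## 4 Explicit loss selection algorithm

The algorithm parameters are
$$\theta=\eta/40,\qquad \mu=1-\theta^2,\qquad \lambda=L^2/\delta,\qquad T=\lfloor\delta^2n/L^2\rfloor,$$
where $\delta>0$ is a small constant depending only on $\eta$. None depends on the noise.

### 4.1 Hyperparameter step

Algorithm 1 receives residuals $z$ that resemble the noise plus a Gaussian perturbation of size $\tau$. It adds a known perturbation that brings the total size to $s$. It then fits a step function that predicts the added part.

**Algorithm 1** $\mathrm{Fit}(z,\tau,s)$

1. Let $\sigma$ be $\sqrt{1-\tau^2/s^2}$, rounded up to a multiple of $1/\ell$. Draw a fresh standard normal vector $Z$.
2. Sort each group by the entries of $z/s+\sigma Z$. Halve each sorted list recursively, and call all the resulting sets *runs*.
3. Choose a collection $\mathcal I$ of disjoint runs that maximizes
$$H=\sum_{I\in\mathcal I}\Big[\frac{(\sum_{j\in I}Z_j)^2}{\sigma^2|I|}-\lambda\Big].$$
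4. Let $\psi_j$ be the mean of $Z/\sigma$ over the chosen run containing $j$, or zero if there is none. Return the vector $\psi$ and the value $H$.

The endpoints and heights of the steps are the hyperparameters, and $\lambda$ regularizes their number. The runs form binary trees with fewer than $2\ell$ nodes, so one bottom-up pass solves Step 3 exactly.

### 4.2 Weight step

Each sample is assigned to validation independently with probability $\theta$. Write $(X,y)$ for the training data and $(\tilde X,\tilde y)$ for the validation data. Let $X$ have $n+\nu$ rows, and put $\Pi=XX^+$ and $\omega=\sqrt{n/\nu}$.

The training data propose search directions, stored as the columns of $V$. The validation data determine the step along each direction. The number $\tau$ estimates the error that these directions cannot remove. The vector $o$ corrects the training residuals for having been fitted.

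**Algorithm 2** Explicit loss selection

Set $w=X^+y$ and $r=y-Xw$. Return $w$ if $\nu<\theta\ell$ or $r=0$. Set $o=\omega^2r$ and $\tau=\omega\|r\|/\sqrt\nu$. Let $V$ be empty, let $F$ have the single column $r/\|r\|$, and let $s$ be the smallest integer power of $\mu$ with $\tau\le(1-\theta)s$.

Repeat the following $T$ times.

1. If $\tau>(1-\theta)\mu s$, *enlarge* the search space:
   - Compute $(\psi,H)=\mathrm{Fit}(y-Xw+o,\tau,s)$. Stop if $H<(1+11\theta)n$.
   - Let $\psi^{(1)}$ be the part of $\Pi\psi$ orthogonal to the columns of $XV$. Let $\psi^{(2)}$ be the part of $\psi-\Pi\psi$ orthogonal to the columns of $F$.
   - Set $b=\omega\|\psi^{(2)}\|/\|\psi^{(1)}\|$. Append $v=\sqrt\nu X^+\psi^{(1)}/\|\psi^{(1)}\|$ to $V$. Append $f=\psi^{(2)}/\|\psi^{(2)}\|$ to $F$, with $f=0$ if $\psi^{(2)}=0$.
2. Compute $(\tilde\psi,\tilde H)=\mathrm{Fit}(\tilde y-\tilde Xw,\tau,s)$. Stop if $\tilde H<\theta n$. Set $d=s\tilde X'\tilde\psi/\|\tilde\psi\|^2$ and $w\leftarrow w+VV'd$.
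3. If the space was enlarged, set $\beta=v'd$ and
$$o\leftarrow b^2o+\sqrt n\,\beta bf,\qquad \tau\leftarrow|\beta|b/\sqrt{1-b^2}.$$
4. Set $s\leftarrow\mu s$.

Return $w$ on stopping, after the last iteration, or if an operation is undefined.

After one QR factorization, an iteration costs $O(\ell n+\ell L)$ operations. The total is $O(\ell n^2)$ when $n\ge L$.

**Theorem 1** (Accuracy of Loss Selection) *For each $\eta\in(0,1]$ there are $\delta,A,\kappa>0$ with the following property. In model (1), suppose that $n\ge AL^3$ and that every scale $s\ge\rho$ is informative, where $\rho>0$. Then Algorithm 2 has error at most $\rho$, except with probability at most*
$$\exp(-\kappa n/L)+\mathbb P\big\{\|e\|>\rho\exp(\kappa n/L^2)\big\}. \tag{5}$$

The algorithm is given neither $\rho$ nor the scores in (4), and these scores may differ from scale to scale. The proof is in Appendix A.

## 5 Optimality

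### 5.1 Comparison with convex losses

A minimizer of (2) *interpolates* if every residual minimizes its own function $\mathcal L_g$. For SVR, this means that no point lies outside the tube. Such minimizers must be excluded from a comparison, because a tube containing all the noise makes $w^\star$ one of many minimizers.

**Theorem 2** (Comparison with Every Convex Loss) *For each $\eta\in(0,1]$ there are $A',\kappa'>0$ with the following property. Fix $e\in\mathbb R^\ell$ and $r>0$, and let $n\ge A'GL^4$. Consider model (1) with this noise and these groups, but with $n'=\lceil(1+4\eta)n\rceil$ features. Suppose that, for some convex loss, problem (2) has a non-interpolating minimizer of error at most $r$ with probability at least $\exp(-\kappa'n)$. Then, for the problem with $n$ features, Theorem 1 applies with $\rho=(1+\eta)r$.*

The exponentially small probability allows tuning in hindsight. Take any fixed grid of at most $\frac12\exp(\kappa'n)$ convex losses. If its best non-interpolating model has error at most $r$ with probability $1/2$, then some grid point satisfies the hypothesis.

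### 5.2 Log-concave noise

**Theorem 3** (Exact Minimax Error) *Consider a sequence of models (1) with one group, $n\to\infty$, $\liminf\ell/n>1$ and $L^4=o(n)$. Let the $e_j$ share a centered log-concave density, which may depend on $n$. The equation $\ell J(\rho_n)=n$ has a unique solution. For every $\varepsilon\in(0,1)$:*

*(a) Algorithm 2, with a sufficiently small fixed $\eta$, has error at most $(1+\varepsilon)\rho_n$ with probability tending to one, uniformly in $w^\star$ and $\Sigma$.*

*(b) No estimator has error at most $(1-\varepsilon)\rho_n$ with probability tending to one uniformly in $w^\star$, even if it knows the density and $\Sigma$.*

For standard normal noise, $\rho_n^2=n/(\ell-n)$, the least squares value. For uniform noise on $[-1,1]$ and $\ell\gg n$, $\rho_n$ has order $n/\ell$, whereas least squares has error of order $\sqrt{n/\ell}$. Part (b) also covers regularized estimators. Theorems 2 and 3 are proved in Appendix B.

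### 5.3 Samples of unknown quality

The algorithm can exploit good samples even when no grouping identifies them.

**Corollary 1** *Take $\eta=1$ and $G=1$. Let each $e_j$ be symmetric and unimodal, and let at least $m$ of them satisfy $\mathbb P(|e_j|\le1)\ge1/2$. There is an absolute constant $C$ such that, if $n\ge CL^3$ and $m\ge Cn^{3/4}\ell^{1/4}$, Theorem 1 applies with $\rho=C(\ell n^3/m^4)^{1/6}$.*

*Proof* Put $a=\max(1,s)$, and let $f$ be the sum of the densities of the $e_j+sZ$. Each of these densities is symmetric and unimodal. For a good sample, the density has mass at least $1/3$ on $[-2a,2a]$. It is therefore at least $1/(12a)$ at zero and at most $1/(24a)$ at $12a$. Hence $f(0)-f(12a)\ge m/(24a)$.

The best one-step score on the event $e_j+sZ\in(u,v]$ has gain $s^2(f(u)-f(v))^2/\int_u^vf$. The intervals $(0,12a]$ and $(0,\infty)$ give gains
$$g_1\ge \frac{cs^2m^2}{a^3f(0)},\qquad g_2=\frac{2s^2f(0)^2}{\ell}.$$
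The larger is at least $g_1^{2/3}g_2^{1/3}\ge c(s/a)^2(m^4/\ell)^{1/3}$. For $s\ge\rho$ this is at least $3n\ge2n+AL^3$. □

Under the restrictions of Theorem 1, this is the rate of Compton and Schramm (2026) without logarithmic factors, and it does not require Gaussian noise.

## 6 Conclusions

In the setting studied here, selecting the whole loss has the same order of cost as one least squares fit. Counting hyperparameters is enough to regularize them, and the same procedure supplies both the training and the validation loss. The resulting model matches convex losses in the sense of Theorem 2 and is asymptotically minimax for centered log-concave noise.

The analysis relies on Gaussian features. It does not use prior information about $w^\star$, so regularization can do better when the weights are small or sparse. We do not claim statistical optimality outside the log-concave class. The constants have not been optimized, and no experiments are reported. Selecting the regularizer together with the loss remains open.

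## Appendix A: Proof of Theorem 1

Here $C$, $c$ and the constants in $O(\cdot)$ depend only on $\eta$. We will choose a large constant $C_1$, then a small $\delta$, and finally a large $A$ and a small $\kappa$. Put $\zeta=\sqrt{\delta/L}$.

### A.1 Simplifying a score

**Lemma 1** *Let a score have $U>0$ at scale $s$. Put $\mathcal G_0=U^2/Q$, which is at least its gain, and $B=4\sqrt L$.*

*(a) Multiplying the score by $U/Q$ and clipping it to $[-B,B]$ gives a score with $Q\le\mathcal G_0$ and gain at least $\mathcal G_0-1$.*

*(b) If the score is nondecreasing, $\mathcal G_0\ge(1+2\eta)n$, and $n\ge A'GL^4$ for a sufficiently large $A'(\eta)$, then $s$ is informative.*

*Proof* After rescaling, $U=Q=\mathcal G_0$. Clipping does not increase $Q$, and it raises $(Z-\psi)^2$ by at most $Z^2\mathbf 1_{|Z|>B}$. Since $\ell\,\mathbb E Z^2\mathbf 1_{|Z|>B}\le1$, (a) follows.

For (b), also replace values of magnitude below $1/\ell$ by zero, which loses at most 2 in gain. Round the remaining magnitudes down to the grid $\exp(\theta(\mathbb Z+u))$, with $u$ uniform on $[0,1]$. Averaged over $u$, this multiplies the score by a constant in $[1-\theta,1]$, and it never increases $Q$. Some $u$ therefore gives gain at least $(1-2\theta)\mathcal G_0-3$. By monotonicity the rounded score has at most $CGL$ steps, which gives (4). □

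### A.2 Gaussian representation

The predictions of the algorithm are invariant under invertible linear changes of the features, so take $\Sigma=I$. An informative scale forces $\ell\ge(1+\eta)n$. Hence $\nu\ge\theta\ell$, except with probability $\exp(-cn)$.

Condition on such a split and on $e$. Let $e_{trn}$ be the training part of $e$. If it is zero, the algorithm returns $w^\star$, so assume otherwise.

Call $e_{trn}$ and the successive training vectors $\psi$ *queries*, numbered from zero. Starting with $S_{-1}=\{0\}$, let $q_i$ be the normalized part of query $i$ orthogonal to $S_{i-1}$. Write
$$q_i=\sqrt{\alpha_i}\,p_i+\sqrt{1-\alpha_i}\,f_i,$$
where $p_i$ and $f_i$ are unit vectors in the range and kernel of $\Pi$. Define
$$h_i=\sqrt{1-\alpha_i}\,p_i-\sqrt{\alpha_i}\,f_i,\qquad \omega_i=\sqrt{\frac{\alpha_i}{1-\alpha_i}},\qquad S_i=S_{i-1}+\operatorname{span}(p_i,f_i).$$
A query already in $S_{i-1}$ is not counted. After the algorithm ends, continue with coordinate vectors until $T+1$ queries have been counted.

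Let $\mathcal P_i=\operatorname{span}(p_0,\dots,p_i)$. Let $N$ be the linear map with $Np_j=\omega_jf_j$.

**Lemma 2** *There are matrices $\Gamma,\tilde\Gamma$, each standard Gaussian given $e$ and the split, and linear maps $M,\tilde M,E$ such that, for $a\in\mathcal P_T$,*
$$\sqrt\nu\,(a-Na)=\Gamma Ma+Ea,\qquad \sqrt\nu\,\tilde XX^+a=\tilde\Gamma\tilde Ma,\qquad \|\tilde Ma\|=\sqrt\nu\,\|X^+a\|. \tag{6}$$
*On $\mathcal P_i$, these formulas involve only columns $0,\dots,i$ and no perturbation drawn after query $i$. Except with probability $\exp(-c\zeta^2n)$, we have $|\omega_i/\omega-1|\le\zeta$ for all $i$, $\|E\|\le\zeta\sqrt n$, and all singular values of $M$ and $\tilde M$ lie in $[1-\zeta,1+\zeta]$.*

*Proof* We use the following fact twice. Let the law of a matrix $Y$ be invariant under right multiplication by orthogonal matrices. Choose orthonormal vectors $k_0,k_1,\dots$, where $k_i$ depends only on $Yk_0,\dots,Yk_{i-1}$ and on variables independent of $Y$. Then $(Yk_i)_i$ is independent of those variables and has the law of the leading columns of $Y$. This follows by induction, since the conditional law of $Y$ remains invariant under the rotations that fix the vectors already used.

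Apply Gram–Schmidt to $X^+p_0,X^+p_1,\dots$ to obtain $k_0,k_1,\dots$. Before query $i$, both $w-w^\star$ and the columns of $V$ lie in the span of $k_0,\dots,k_{i-1}$. The fact, with $Y=\tilde X$, shows that $\tilde\Gamma=(\tilde Xk_i)_i$ is standard Gaussian. Let $\tilde Ma$ be the coordinate vector of $\sqrt\nu X^+a$ in this basis.

Next write $X=\bar QR$, where $R=O(X'X)^{1/2}$ and $O$ is an independent uniform orthogonal matrix. Then $\bar Q$ is a uniform orthonormal frame independent of $R$, and $X^+=R^{-1}\bar Q'$. Apply the fact to $Y=R^{-1}$ and the vectors $\bar Q'p_i$. The matrix $(X^+p_i)_i$ is independent of $\bar Q$, $\tilde X$ and the perturbations. Its Gram matrix has the law of a leading block of $(X'X)^{-1}$. By the Schur complement formula, the inverse of that block is Wishart with $\nu+T+1$ degrees of freedom. Since $T\le\delta\zeta^2n$, the bound on $\tilde M$ follows.

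Now condition on $(X^+p_i)_i$, $\tilde X$ and the perturbations. The projection $\Pi$ is still uniform, and $q_i$ is a function of $\Pi q_0,\dots,\Pi q_{i-1}$. Given these, $\Pi$ restricts to a uniform projection of rank $n-i$ on $S_{i-1}^\perp$. Thus $\omega_i^2$ has the law of a ratio of independent $\chi^2_{n-i}$ and $\chi^2_{\nu-i}$ variables, which gives the bound on $\omega_i$. Moreover,
$$\Pi q_i=\alpha_iq_i+\sqrt{\alpha_i(1-\alpha_i)}\,h_i,$$
so $h_i$ is uniform on the unit sphere orthogonal to $q_0,h_0,\dots,h_{i-1},q_i$.

Let column $i$ of $\Gamma$ be $\chi_ih_i$ plus a combination of these $2i+1$ orthonormal vectors with fresh standard normal coefficients. Here $\chi_i^2$ is an independent $\chi^2_{n+\nu-2i-1}$ variable. Each column is standard normal given the past.

We have $p_i-\omega_if_i=\sqrt{1+\omega_i^2}\,h_i$. So (6) holds with
$$(Ma)_i=(p_i'a)\sqrt{\nu(1+\omega_i^2)}/\chi_i,$$
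and with $-E$ equal to the matrix of added combinations times $M$. Since $\nu(1+\omega^2)=n+\nu$, chi-square concentration gives the bound on $M$.

The added coefficients form a $(2T+1)\times(T+1)$ Gaussian matrix with a fixed set of entries replaced by zero. Its expected norm is $O(\sqrt{T+1})$ by Jensen's inequality. Gaussian concentration now gives the bound on $E$. □

When the split or the noise is of an excluded kind, take $\Gamma$ and $\tilde\Gamma$ to be independent Gaussian matrices.

### A.3 Accuracy of the hyperparameter step

The next lemma applies to the training calls with $\pi=1-\theta$. It applies to the validation calls with $\pi=\theta$ and $\tilde\Gamma$ in place of $\Gamma$. In each case $e$ is restricted to the relevant samples, and $\Gamma$ contains only the columns for the queries made so far.

**Lemma 3** *There is $c_0(\eta)>0$ such that, for $\zeta^2n\le D\le c_0n/L$, the following holds for all calls except with probability $2\exp(-D)$. Suppose that*
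$$z/s=e/s+\Gamma\mathbf c+\Delta,\qquad \|\Delta\|^2\le D,\qquad \tau\le(1-\theta)s,\qquad \big|\|\mathbf c\|-\tau/s\big|\le\theta/20,$$
*where $\mathbf c$ and $\Delta$ are determined before $Z$ is drawn. Suppose also that $\exp(-\ell)\le s/\|e_{trn}\|\le1$.*

*(i) If $H\ge\theta n$, then $\big\|\Gamma'\psi/\|\psi\|^2-\mathbf c\big\|\le C\sqrt{D/n}$.*

*(ii) If $(1+\theta/4)\rho\le s\le\rho\exp(\ell)$, then $H\ge\pi(1+20\theta)n$.*

*Proof* Round $\mathbf c$ to a vector $\bar{\mathbf c}$ with coordinates in $\ell^{-2}\mathbb Z$. Put
$$\bar Z=Z+\big(\Delta+\Gamma(\mathbf c-\bar{\mathbf c})\big)/\sigma.$$
Algorithm 1 sorts the entries of $e/s+\Gamma\bar{\mathbf c}+\sigma\bar Z$. We have $\sigma^2\ge\theta$, and $\|\Gamma\|\le3\sqrt\ell$ except with probability $\exp(-\ell/2)$. Hence $\|\bar Z-Z\|^2\le4D/\theta$.

*An ideal experiment.* Fix the number of columns and the values of $s,\sigma,\bar{\mathbf c}$. Suppose for now that $\bar Z$ is an independent standard normal vector. Define
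$$t^2=\|\bar{\mathbf c}\|^2+\sigma^2,\qquad \xi=(\Gamma\bar{\mathbf c}+\sigma\bar Z)/t,\qquad W=\Gamma-\bar Z\bar{\mathbf c}'/\sigma.$$
The hypotheses give $|t^2-1|\le\theta/5$. The rows of $W$ are independent Gaussian vectors with bounded covariance. They are uncorrelated with $\xi$, so $W$ is independent of the sorted order.

Let $P_{\mathcal I}$ project onto the span of the indicators of the runs in $\mathcal I$. There are at most $(2\ell)^K$ collections of $K$ runs. For any prescribed $C'$, a union bound gives, except with probability $\exp(-C'D)$,
$$\|P_{\mathcal I}W\|\le C\sqrt{|\mathcal I|L+D}\quad\text{for all }\mathcal I. \tag{7}$$

In case (ii), $st\ge\rho$. Take a score satisfying (4) at scale $st$, with $K$ steps, and apply Lemma 1(a). Let $\phi_j$ be the resulting score at $e_j/(st)+\xi_j$ if $j$ belongs to the sample in question, and zero otherwise. Extend $\xi$ to all $\ell$ indices by independent normal variables. Over the noise, the split and $\xi$, the variables $Y_j=2\xi_j\phi_j-\phi_j^2$ are independent, and $\sum_j\mathbb EY_j\ge\pi(\mathcal G_0-1)$.

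For $0<k\le B^{-2}$, separating the cases $|\xi_j|\le B$ and $|\xi_j|>B$ gives
$$\sum_j\mathbb E\,Y_j^2\exp(k|Y_j|)\le CB^2\mathcal G_0.$$
Chernoff's bound with $k=c/B^2$ then shows that $\sum_jY_j\ge(1-2\theta)\pi\mathcal G_0$, except with probability $\exp(-cn/L)$. This is at most $\exp(-C'D)$ when $c_0$ is small.

Each step is a union of at most $4L$ disjoint runs. So $\phi$ lies in the range of some $P_{\mathcal I_0}$ with $|\mathcal I_0|\le4KL$, and
$$\|P_{\mathcal I_0}\xi\|^2\ge2\xi'\phi-\|\phi\|^2\ge(1-2\theta)\pi\big[(1+\eta)n+AKL^3\big]. \tag{8}$$

*Transfer to the algorithm.* Each of the two ranges for $s$ contains $O(\ell)$ powers of $\mu$. There are thus at most $\exp(C(T+1)L)\le\exp(CD)$ choices for the quantities fixed above. Take a union bound, conditionally on $e$ and the split for (7), and unconditionally for (8). Both statements then hold for all choices except with probability $\exp(-2C''D)$, where $C''$ can be prescribed.

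By Markov's inequality, outside an event of probability $\exp(-C''D)$ for the noise, the split and $\Gamma$, the set of bad vectors $\bar Z$ has Gaussian measure at most $\exp(-C''D)$. In an actual call, the bad set for the current columns and the shift $\bar Z-Z$ are both fixed before $Z$ is drawn. By Cauchy–Schwarz, the shifted vector is bad with probability at most $\exp(2D/\theta-C''D/2)$. Choose $C''$ large and sum over the calls. We may now use (7) and (8) in the actual run.

*Part (i).* For the selected collection, $\psi=P_{\mathcal I}Z/\sigma$, so $Z'\psi/\sigma=\|\psi\|^2$. Therefore
$$\Gamma'\psi-\|\psi\|^2\bar{\mathbf c}=W'\psi+\bar{\mathbf c}\,(\bar Z-Z)'\psi/\sigma.$$
By (7), this has norm at most $C\|\psi\|\sqrt{|\mathcal I|L+D}$. Since $\|\psi\|^2=H+\lambda|\mathcal I|\ge\theta n+|\mathcal I|L/\zeta^2$, (i) follows.

*Part (ii).* The identity $\bar Z/\sigma=\xi/t-W\bar{\mathbf c}/t^2$ and (7) give
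$$H\ge\|P_{\mathcal I_0}Z/\sigma\|^2-\lambda|\mathcal I_0|\ge(1-2\theta)\|P_{\mathcal I_0}\xi\|^2-CD-CKL^3/\delta.$$
Use (8) and $(1-2\theta)^2(1+\eta)\ge1+32\theta$. Part (ii) follows for small $c_0$ and large $A$. □

### A.4 Convergence

Let $\mathcal V$ be the column span of $XV$, and put $a=X(w^\star-w)/\sqrt\nu$. Let $u$ be the part of $a$ orthogonal to $\mathcal V$. Define $\varrho=\|u\|$ and $o^\star=-\sqrt\nu\,Nu$. The current space $\mathcal P_i$ equals $\mathcal V+\operatorname{span}(u)$.

Work on the events of Lemmas 2 and 3. Take $D=\zeta^2n$ for validation and $D=CC_1^2\zeta^2n$ for training. Both values are admissible when $\delta$ is small. The initial residual satisfies $\|r\|=\|e_{trn}\|/\sqrt{1+\omega_0^2}$, so every scale visited has $\exp(-\ell)\le s/\|e_{trn}\|\le1$.

**Lemma 4** *Initially, and after every completed iteration,*
$$\tau\le(1-\theta)s,\quad \|a-u\|\le C_1\zeta s,\quad |\tau-\varrho|\le C_1\zeta\varrho,\quad \|o-o^\star\|\le C_1\zeta\sqrt n\,\varrho. \tag{9}$$

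*Proof* Initially $a=u=-\Pi e_{trn}/\sqrt\nu$. Hence $\varrho=\omega_0\|r\|/\sqrt\nu$ and $o^\star=\omega_0^2r$, which gives (9). Now assume (9) at the start of an iteration. It implies $\|a\|=\tau+O(C_1\zeta s)\le s$.

*Enlargement.* If the space is enlarged, then $\tau/s>(1-\theta)\mu$, and the input to Fit is
$$z=e_{trn}+\sqrt\nu\,(a-Na)+\sqrt\nu\,N(a-u)+(o-o^\star).$$
Since $\sqrt\nu\|N\|\le(1+\zeta)\sqrt n$, Lemma 3 applies with $\mathbf c=Ma/s$ and $\|\Delta\|=O(C_1\zeta\sqrt n)$.

If the algorithm continues, then $\|\psi\|\ge(1+5\theta)\sqrt n$. Put $\hat u=u/\varrho$. By (6) and Lemma 3(i),
$$\sqrt\nu\,(\hat u-N\hat u)'\psi=\|\psi\|^2\big(\varrho/s+O(C_1\zeta)\big)\ge(1-2\theta)\|\psi\|^2.$$
Consequently,
$$\sqrt\nu\,\hat u'\psi\ge\|\psi\|\big[(1-2\theta)\|\psi\|-(1+\zeta)\sqrt n\big]\ge2\theta\sqrt n\,\|\psi\|. \tag{10}$$

Let this be query $i$. By construction,
$$\psi^{(2)}=\|\psi^{(2)}\|f_i,\qquad \psi^{(1)}=(\hat u'\psi)\hat u+\omega_i\|\psi^{(2)}\|p_i.$$
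The new unit vector of $\mathcal V$ is therefore
$$Xv/\sqrt\nu=\sqrt{1-b_\star^2}\,\hat u+b_\star p_i,\qquad b_\star=b\,\omega_i/\omega.$$
From (10) and $\|\psi^{(2)}\|\le\|\psi\|$ we get $b_\star\le1-\frac32\theta^2$. In particular, all operations are defined.

Put $\beta_\star=\varrho\sqrt{1-b_\star^2}$, the component of $a$ along the new vector. Removing that component from $u$ gives
$$u_{new}=b_\star^2u-\beta_\star b_\star p_i,\qquad \varrho_{new}=b_\star\varrho,\qquad o^\star_{new}=b_\star^2o^\star+\sqrt\nu\,\omega_i\beta_\star b_\star f_i. \tag{11}$$
If the query is not counted, then $\psi^{(2)}=0$ and the same formulas hold with $b=b_\star=0$. In that case $\tau$ and $\varrho$ become zero, and no further enlargement occurs.

*Validation.* The validation residual is the validation noise plus $\tilde\Gamma\tilde Ma$. Apply Lemma 3(i) with $\mathbf c=\tilde Ma/s$ and $\Delta=0$. For every unit vector $k$ in the current space $\mathcal V$,
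$$(\sqrt\nu X^+k)'d=s\,(\tilde Mk)'\tilde\Gamma'\tilde\psi/\|\tilde\psi\|^2=k'a+O(\zeta s). \tag{12}$$
This error constant does not depend on $C_1$. The columns of $XV/\sqrt\nu$ are orthonormal, so the update leaves a component of $a$ in $\mathcal V$ of norm $O(\zeta s)$. This restores the second inequality of (9). If there was no enlargement, the other three also hold at scale $\mu s$.

*Correction.* After an enlargement, (12) and $\beta_\star\ge cs$ give $\beta=\beta_\star(1+O(\zeta))$. Also $b=b_\star(1+O(\zeta))$. Comparing Step 3 with (11) yields $\tau_{new}=\varrho_{new}(1+O(\zeta))$ and
$$\|o_{new}-o^\star_{new}\|\le b^2C_1\zeta\sqrt n\,\varrho+C\zeta\sqrt n\,b_\star\varrho\le(\mu C_1+C)\zeta\sqrt n\,\varrho_{new}.$$
Choosing $C_1\ge C/(1-\mu)$ restores the last two inequalities. Finally, $\tau_{new}\le b_\star\tau(1+O(C_1\zeta))\le\mu\tau$, which restores the first. □

*Proof of Theorem 1* Assume $\|e\|\le\rho\exp(\kappa n/L^2)$. By (6) and (9), the error at scale $s$ is $\|\tilde Ma\|\le(1-\theta/2)s$.

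Lemma 3(ii) shows that neither stopping test is triggered while $s\ge(1+\theta/4)\rho$. An early stop therefore has error at most $\rho$. After $T$ iterations, the error is at most $\mu^T\|e\|$, which is at most $\rho$ if $\kappa\le\theta^2\delta^2/2$. The excluded events have total probability at most $\exp(-\kappa n/L)$. □

## Appendix B: Proofs of optimality

### B.1 Proof of Theorem 2

We use a consequence of the convex Gaussian min-max theorem (Thrampoulidis et al. 2015). Let $X$ be an $\ell\times n'$ standard Gaussian matrix, and let $Z\in\mathbb R^\ell$ and $h\in\mathbb R^{n'}$ be independent standard normal vectors. For a nonempty closed convex set $\mathcal C$, define the events
$$\mathcal E_r=\{\exists\,\|u\|\le r:\ e+Xu\in\mathcal C\},\qquad \mathcal A_r=\{\exists\,t\in[0,r]:\ \operatorname{dist}(e+tZ,\mathcal C)\le t\|h\|\}.$$
Then
$$\mathbb P(\mathcal E_r)\le2\mathbb P(\mathcal A_r),\qquad \mathbb P(\mathcal E_r^c)\le2\mathbb P(\mathcal A_r^c). \tag{13}$$
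For compact $\mathcal C$, apply the theorem to
$$\min_{\|u\|\le r}\ \max_{\|k\|\le1}\Big\{k'(e+Xu)-\max_{x\in\mathcal C}k'x\Big\},$$
whose auxiliary value is $\min_{0\le t\le r}(\operatorname{dist}(e+tZ,\mathcal C)-t\|h\|)_+$. The general case follows by intersecting $\mathcal C$ with increasing balls.

Suppose that some $s\ge(1+\eta)r$ is not informative. We show that the event in the theorem has probability at most $C\exp(-cn)$ for every convex loss. Take $\Sigma=I$, and rescale so that $s=1$ and $r\le1/(1+\eta)$. Put
$$\gamma=\sqrt{\frac{1+2\eta}{1+4\eta}},\qquad \zeta=\frac{\eta(1-\gamma)}{8(1+\eta)},\qquad R=(1-2\zeta)\sqrt{n'}.$$

Write $\mathcal L(x)=\sum_j\mathcal L_{g(j)}(x_j)$. For $b>0$, let $\psi_b(x)=x-\operatorname{prox}_{b\mathcal L}(x)$. Its coordinates form a nondecreasing 1-Lipschitz score. As $b$ grows, $\|\psi_b(x)\|$ increases continuously from zero to $\operatorname{dist}(x,\arg\min\mathcal L)$, which is infinite if the set is empty.

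*Case 1: no $b$ gives $Q=R^2$.* Then $\mathcal C=\arg\min\mathcal L$ satisfies $\mathbb E\operatorname{dist}(e+Z,\mathcal C)^2\le R^2$. By Gaussian concentration and (13), $\mathcal E_1$ holds except with probability $C\exp(-cn)$. On $\mathcal E_1$, every minimizer interpolates.

*Case 2: some $b$ gives $Q=R^2$.* Put $\psi=\psi_b(e+Z)$. Lemma 1(b) implies $U\le\gamma n'$. For a nondecreasing 1-Lipschitz function $\phi$ of a scalar $Z$, Gaussian integration by parts gives
$$\mathbb EZ^2\phi^2\le2\mathbb E\phi^2+4\mathbb E\phi'^2\le2\mathbb E\phi^2+4\mathbb EZ\phi.$$
Thus $\operatorname{Var}(Z'\psi)\le6n'$. Also $\operatorname{Var}\|\psi\|\le1$ by the Gaussian Poincaré inequality. With probability at least $0.9$,
$$(1-3\zeta)\sqrt{n'}\le\|\psi\|\le(1-\zeta)\sqrt{n'},\qquad Z'\psi\le(\gamma+\zeta)n'. \tag{14}$$

Define
$$\Phi_-=\min_{\|k\|\le(1-\zeta)\sqrt{n'}}\mathcal L(e+Z-k),\qquad \Phi_+=\min_{\substack{0\le t\le r\\ \|k\|\le(1+\zeta)\sqrt{n'}}}\mathcal L(e+t(Z-k)).$$
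On (14), the point $x_0=e+Z-\psi$ is feasible for $\Phi_-$, and $\psi/b\in\partial\mathcal L(x_0)$. Every point $x=e+t(Z-k)$ feasible for $\Phi_+$ satisfies
$$\psi'(x-x_0)=\|\psi\|^2-(1-t)\psi'Z-t\psi'k\ge n'\big[(1-t)(1-\gamma)-7\zeta\big]>0.$$
Hence $\Phi_-<\Phi_+$ with probability at least $0.9$.

Let $m$ be a median of $\Phi_-$, and put $\mathcal C=\{\mathcal L\le m\}$. Both $\{\Phi_-\le m\}$ and $\{\Phi_+>m\}$ have probability at least $0.4$. Except with probability $C\exp(-cn)$, the vector $Z$ is therefore within $\zeta\sqrt{n'}/2$ of each of these sets, and $\|h\|$ is within $\zeta\sqrt{n'}/2$ of $\sqrt{n'}$.

Absorbing the displacement of $Z$ into $k$ shows that $\mathcal A_1$ then holds and $\mathcal A_r$ fails. By (13), except with probability $C\exp(-cn)$,
$$\min_{\|u\|\le1}\mathcal L(e+Xu)\le m<\min_{\|u\|\le r}\mathcal L(e+Xu).$$
So no minimizer has error at most $r$. □

### B.2 Smoothed log-concave densities

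**Lemma 5** *For a log-concave noise density with standard deviation $\sigma$,*
$$cJ(1-J)\le sJ'(s)\le2J,\qquad \frac{s^2}{s^2+\sigma^2}\le J(s)\le C(s/\sigma)^{2/3},$$
*with absolute constants. The best score is nondecreasing, and $0\le-(\log f_s)''\le s^{-2}$.*

*Proof* Let $x=e_1/s+Z$ and $\psi(x)=\mathbb E[Z\mid x]$. This is minus the logarithmic derivative of the log-concave density of $x$. We have
$$\psi'=1-\operatorname{Var}(Z\mid x)\in[0,1],\qquad J=\mathbb E\psi^2=\mathbb E\psi'.$$
The derivative of the Fisher information with respect to $s^2$ is $-\int f_s((\log f_s)'')^2$ (McKean 1966). Thus $sJ'=2D$, where $D=\mathbb E\psi'(1-\psi')\le J$.

Up to sign, $\psi''$ is the third central moment of the conditional law of $Z$. That law is log-concave, so $|\psi''|\le C(1-\psi')^{3/2}$ (Lovász and Vempala 2007). The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}\phi(x)\le\mathbb E[\phi'^2/\psi']$. With $\phi=\psi'^2$, it gives
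$$J-3D-J^2\le\operatorname{Var}(\psi'^2)\le4\mathbb E\psi'\psi''^2\le CD.$$
The first inequality uses $t-t^4\le3t(1-t)$ on $[0,1]$. This proves the bounds on $sJ'$.

The lower bound on $J$ is the Cramér–Rao inequality. A log-concave density is bounded by $1/\sigma$ (Lovász and Vempala 2007), so $\mathbb E|\psi|=2s\max f_s\le2s/\sigma$. Jensen's inequality gives $\mathbb E\psi^4\le3$, and Hölder's inequality then gives the upper bound on $J$. □

### B.3 Proof of Theorem 3

Lemma 5 shows that $\rho_n$ exists and is unique. Rescale so that $\rho_n=1$, take $\Sigma=I$, and put $j(s)=\ell J(s)/n$. Since $J(1)=n/\ell$ is bounded away from one, Lemma 5 gives constants independent of $n$ such that
$$j(s)\le s^c\quad(s\le1),\qquad j(s)\le s^2\quad(s\ge1),\qquad j(s)\ge s^c\quad(1\le s\le1+c). \tag{15}$$
It also bounds the standard deviation of the noise by $C\ell^{3/2}$. By Markov's inequality, (5) is then smaller than every power of $1/\ell$ whenever $\rho$ is bounded below.

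*Part (a).* Choose $\eta$ so that $j(1+\varepsilon)\ge1+2\eta$. The best score is nondecreasing, so Lemma 1(b) makes every $s\ge1+\varepsilon$ informative. Apply Theorem 1.

*Part (b).* We use an area argument in the spirit of Reeves and Pfister (2019), with Theorem 1 supplying the upper bounds.

Give $w^\star$ the prior $N(0,I/(tn))$, where $t$ lies in a fixed interval $[t_0,t_1]\subset(0,\infty)$. For $\alpha\in[0,1]$, let $r(\alpha,t)$ solve
$$\alpha j(r)+tr^2=1.$$
By (15), these roots are bounded above and away from zero. We claim that, for each fixed $\varepsilon'>0$ and uniformly in $0\le k\le\ell$ and $t$, some estimator $w_k$ based on the first $k$ samples satisfies
$$\mathbb E\big(\|w_k-w^\star\|^2-s_k^2\big)_+=o(1/\ell),\qquad s_k=(1+\varepsilon')\,r(k/\ell,t). \tag{16}$$

To prove this, we turn the prior into a second group of samples. Fix a small $\gamma>0$. Put $m=\lceil n/\gamma^2\rceil$ and $\sigma_+^2=(1+2\gamma)^2m/(tn)$. Draw an $m\times n$ standard Gaussian matrix $X_+$, and then draw
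$$y_+\sim N\big(0,\ \sigma_+^2I-X_+X_+'/(tn)\big).$$
This covariance is positive semidefinite except with probability $\exp(-n/2)$. Given any such $X_+$, the vector $y_+-X_+w^\star$ is $N(0,\sigma_+^2I)$. Its dependence on $w^\star$ is harmless, because the error of Algorithm 2 depends only on the features, the noise and the internal randomness.

For the two groups, a nondecreasing score has gain $kJ(s)+ms^2/(s^2+\sigma_+^2)$, which increases with $s$. At $s=s_k$, this gain is at least
$$n\big[(k/\ell)j(s_k)+(1-C\gamma)ts_k^2\big]\ge(1+2\eta)n$$
when $\gamma$ and $\eta$ are small. Lemma 1(b) and Theorem 1 give error at most $s_k$, except with probability smaller than every power of $1/\ell$. Project the estimate onto the ball of radius $2/\sqrt{t_0}$, which contains $w^\star$ except with probability $\exp(-cn)$. Cauchy–Schwarz now gives (16).

Let $i(t)$ be the mutual information between $w^\star$ and all the data, divided by $n$. Let $\mathrm{mmse}(t)$ be the Bayes risk for squared error. Put $\phi(s)=\int_0^sj(r)\,dr/r$. By de Bruijn's identity, adding $sZ$ to the noise raises its entropy by $(n/\ell)\phi(s)$.

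The information added by sample $k+1$ is at most
$$\mathbb E\big[-\log f_{s_k}(e_{k+1}+\|w_k-w^\star\|Z)\big]$$
minus the entropy of the noise. By Lemma 5, the map $v\mapsto\mathbb E[-\log f_s(e_1+\sqrt vZ)]$ has derivative in $[0,1/(2s^2)]$. With (16), the added information is at most $(n/\ell)\phi(s_k)+o(1/\ell)$. Sum over $k$ and let $\varepsilon'\downarrow0$ to obtain
$$i(t)\le F(t)+o(1),\qquad F(t)=\int_0^1\phi(r(\alpha,t))\,d\alpha. \tag{17}$$

The root $r(\alpha,t)$ minimizes $\alpha\phi(r)+\frac12(tr^2-1-\log(tr^2))$. Differentiating the minimum in $\alpha$ shows that $F(t)$ is its value at $\alpha=1$. Hence
$$F'(t)=\tfrac12\big(r(1,t)^2-1/t\big),\qquad F(t)\le\phi(t^{-1/2})\le Ct^{-c/2}\quad(t\ge1),$$
with constants independent of $t_0$ and $t_1$.

An independent observation $\sqrt{n(t-t_0)}\,w^\star+Z$ changes the prior parameter from $t_0$ to $t$, up to a known translation. In a Gaussian channel, the derivative of mutual information with respect to signal-to-noise ratio is half the Bayes risk (Guo et al. 2005). The chain rule therefore gives
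$$i(t_0)-i(t_1)=\tfrac12\int_{t_0}^{t_1}\big(1/t-\mathrm{mmse}(t)\big)\,dt.$$
Subtract the corresponding identity for $F$. Using (17) and $i(t_1)\ge0$, we get
$$\int_{t_0}^{t_1}\big(r(1,t)^2-\mathrm{mmse}(t)\big)\,dt\le Ct_1^{-c/2}+o(1).$$

By (16), the integrand is at least $-o(1)$, uniformly in $t$. The same bound thus holds for the integral over $[t_0,2t_0]$. Both $r(1,t)$ and $\mathrm{mmse}(t)$ are nonincreasing in $t$. Letting $t_1\to\infty$ after $n\to\infty$, and using (15), yields
$$\mathrm{mmse}(t_0)\ge r(1,2t_0)^2-o(1)\ge(1-2t_0)^{2/c}-o(1).$$
An estimator contradicting (b), projected onto the same ball as before, would give $\mathrm{mmse}(t_0)\le(1-\varepsilon)^2+o(1)$. This is impossible for small $t_0$. □

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L., & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, *116*, 5451–5460.

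Bayati, M., & Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, *57*, 764–785.

Bean, D., Bickel, P. J., El Karoui, N., & Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proceedings of the National Academy of Sciences*, *110*, 14563–14568.

Bellec, P. C., & Koriyama, T. (2023). Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics*, *10*, 647–671.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, *22*, 366–389.

Celentano, M., & Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, *50*, 170–196.

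Compton, S., & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics*, *25*, 1870–1911.

Donoho, D. L., Johnstone, I., & Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*, *59*, 3396–3433.

Donoho, D. L., & Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, *166*, 935–969.

Feng, O. Y., Kao, Y.-C., Xu, M., & Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Guo, D., Shamai, S., & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, *51*, 1261–1282.

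Gupta, S., Lee, J. C. H., & Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. In *Conference on learning theory*.

Kamilov, U. S., Rangan, S., Fletcher, A. K., & Unser, M. (2014). Approximate message passing with consistent parameter estimation and applications to sparse learning. *IEEE Transactions on Information Theory*, *60*, 2969–2985.

Li, G., & Wei, Y. (2024). A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, *30*, 307–358.

McKean, H. P. (1966). Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Archive for Rational Mechanics and Analysis*, *21*, 343–367.

Moore, G., Bergeron, C., & Bennett, K. P. (2011). Model selection for primal SVM. *Machine Learning*, *85*, 175–208.

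Rangan, S., Schniter, P., & Fletcher, A. K. (2019). Vector approximate message passing. *IEEE Transactions on Information Theory*, *65*, 6664–6684.

Reeves, G., & Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory*, *65*, 2252–2283.

Thrampoulidis, C., Oymak, S., & Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. In *Conference on learning theory* (pp. 1683–1709).

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, *23*, 1661–1674.
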